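# Going Home Has a Price: Tight Convergence Rates of Square-Root-Free Adam and HomeAdam

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-root-free Adam (Adam-srf) divides the momentum by $\hat v_t+\varepsilon$. HomeAdam does the same, but returns to momentum SGD whenever an entry of $\hat v_t$ is below a threshold $\tau$. Huang, Zhang and Chen (2026) compared upper bounds for the two methods and concluded that HomeAdam converges faster.

We determine the dimension-free worst-case rates of both methods on smooth nonconvex problems, with the learning rate and both momentum parameters tuned optimally. Let $\kappa$ be the largest stepsize multiplier, which is $1/\varepsilon$ for Adam-srf and $1/(\tau+\varepsilon)$ for HomeAdam. After $T$ iterations, the worst-case average gradient norm is
$$\Theta\big(\min\{1,\kappa^{3/8}T^{-1/4}\}\big)\ \text{ for Adam-srf},\qquad \Theta\big(\min\{1,\kappa^{1/2}T^{-1/4}\}\big)\ \text{ for HomeAdam}.$$
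The constants are universal and there are no logarithmic factors. At equal $\kappa$, going home therefore multiplies the number of iterations by order $\sqrt\kappa$. At equal $\varepsilon$, it starts to help at $\tau\asymp\varepsilon^{3/4}$. The exponent $3/8$ is also tight for ordinary Adam.

## 1. Introduction

Adam (Kingma and Ba, 2015) is a standard optimizer for deep networks. It rescales each coordinate of the momentum by a function of the second moment $\hat v_t$, and a small constant $\varepsilon$ caps this multiplier at $\kappa=1/\varepsilon$. Since $\kappa$ is very large in practice, its exponent in a convergence bound matters.

The dependence on $T$ is well understood. Guo et al. (2021) proved the rate $O(T^{-1/4})$ for Adam-type methods with bounded multipliers, and Arjevani et al. (2023) showed that this order is optimal under bounded variance.

Less is known about $\kappa$. The bounds of Li, Rakhlin and Jadbabaie (2023) and Zhou et al. (2024) scale as $\kappa^{5/8}T^{-1/4}$; see the comparison in Li, Dong and Lin (2025, Section 4). Défossez et al. (2022) and Li, Dong and Lin (2025) avoid explicit powers of $1/\varepsilon$, but their bounds grow with the dimension. Recent lower bounds for Adam concern second-moment memory (Kim, 2026), heavy-tailed noise (Kim and Fan, 2026) and generalized smoothness (Jin et al., 2026).

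Removing the square root from adaptive methods was studied by Lin et al. (2024) and Choudhury et al. (2024). Following them, Huang, Zhang and Chen (2026) introduced Adam-srf and HomeAdam. The rates they state (Remarks 5.5 and 5.7) carry factors $\breve\rho^{-1}$ and $\breve\tau^{-1}$, each at least $\kappa$ in the worst case. They treat $\breve\tau$ as a constant and infer that HomeAdam is faster. This leaves open how far either factor can be reduced, and whether the switch itself helps. We answer both questions.

**Table 1.** Dimension-free bounds on the average gradient norm. The assumptions in the first row differ from ours.

| Algorithm | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Adam(W) | Li et al. (2023), Zhou et al. (2024) | $\kappa^{5/8}T^{-1/4}$ | none given |
| Adam-srf, HomeAdam | Huang et al. (2026) | $\kappa\,T^{-1/4}$ | none given |
| Adam-srf, Adam | Theorems 4.1 and 5.4 | $\kappa^{3/8}T^{-1/4}$ | $\kappa^{3/8}T^{-1/4}$ |
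| HomeAdam | Theorems 4.3 and 5.7 | $\kappa^{1/2}T^{-1/4}$ | $\kappa^{1/2}T^{-1/4}$ |

Our contributions are the following.

1. We prove the rate $O(\kappa^{3/8}T^{-1/4})$ for a class of stepsize functions that includes Adam-srf and Adam.
2. We prove a matching lower bound for every learning rate and every pair of momentum parameters.
3. We prove that the exact exponent of HomeAdam is $1/2$. With the long momentum memory that makes Adam-srf fast, HomeAdam can collect momentum at home and spend it travelling uphill. Its gradient norm then stays above a constant.

### Notations

$\|\cdot\|$ is the Euclidean norm, and scalar functions act entrywise on vectors. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2. Preliminaries

### 2.1 Problem Setup

We minimize $F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta;z)$ over $\mathbb R^d$, starting from $\theta_0=0$. We use the assumptions of the convergence theorems of Huang et al. (2026), with their constants set to one.

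**Assumption 2.1.** $F$ is $1$-smooth and $F(0)-\inf F\le1$.

**Assumption 2.2.** Each $f(\cdot;z)$ is nonnegative, continuously differentiable and $1$-Lipschitz, and $\mathbb E\nabla f(\theta;z)=\nabla F(\theta)$.

The gradient variance is then at most $1$. Let $\mathcal P$ be the class of all such problems, in all finite dimensions.

### 2.2 Worst-Case Error

For a given algorithm and given parameters, define
$$\mathrm{Err}=\sup_{\mathcal P}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|.$$
We always have $\mathrm{Err}\le1$. The parameters may depend on $T$, $\varepsilon$ and $\tau$.

## 3. Adam-srf and HomeAdam Algorithms

Fix $\eta>0$ and $\beta_1,\beta_2\in(0,1)$, and set $m_0=v_0=0$. Step $t$ draws a fresh $z_t\sim\mathcal D$ and computes
$$g_t=\nabla f(\theta_{t-1};z_t),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad \theta_t=\theta_{t-1}-\eta H_t\hat m_t .$$
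There is no weight decay. The algorithms differ in the diagonal matrix $H_t$.

**Definition 3.1.** A *regular method* with cap $\kappa$ uses $H_t=\operatorname{diag}R(\hat v_t)$. Here $R:[0,1]\to(0,\infty)$ is continuous and nonincreasing, $vR(v)$ is nondecreasing, $R(0)=\kappa$, and $1/2\le R(1)\le1$.

For $0<\varepsilon\le1$, Adam-srf, with $R(v)=1/(v+\varepsilon)$, and Adam, with $R(v)=1/(\sqrt v+\varepsilon)$, are regular with $\kappa=1/\varepsilon$.

**Definition 3.2** (Huang et al., 2026, Algorithm 2). Let $\tau>0$ and $\varepsilon\ge0$. *HomeAdam* uses $H_t=\operatorname{diag}(1/(\hat v_t+\varepsilon))$ if $\min_j(\hat v_t)_j\ge\tau$, and $H_t=I$ otherwise. Its cap is $\kappa=1/(\tau+\varepsilon)$.

Throughout, $\kappa\ge\kappa_0$ for a sufficiently large universal constant $\kappa_0$. In particular, $\frac12I\preceq H_t\preceq\kappa I$ for all these methods. We write $\beta=\beta_1$ and $\alpha=1-\beta_1$.

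## 4. Convergence Analysis

This section gives the upper bounds. The proofs are in Appendices A and B.

### 4.1 Convergence Rate of Adam-srf

**Theorem 4.1.** Consider a regular method and $T\ge\kappa^{3/2}$. With $\beta_1=\beta_2=1-\kappa^{-1/4}T^{-1/2}$ and $\eta=\kappa^{-3/4}T^{-1/2}$,
$$\mathrm{Err}\le C\kappa^{3/8}T^{-1/4}.$$

**Remark 4.2.** The usual analysis shows that $\hat m_t$ tracks the current gradient, and it needs $\alpha\gtrsim\eta\kappa$. Here $\alpha=\eta\sqrt\kappa$ is much smaller. The proof instead controls the loss plus a kinetic energy. It relies on the fact that a regular multiplier can only increase slowly.

### 4.2 Convergence Rate of HomeAdam

**Theorem 4.3.** Consider HomeAdam and $T\ge\kappa^2$. With $\beta_1=1-2T^{-1/2}$, $\eta=\kappa^{-1}T^{-1/2}$ and any $\beta_2$,
$$\mathrm{Err}\le C\kappa^{1/2}T^{-1/4}.$$

**Remark 4.4.** The proof of Theorem 4.3 is the tracking argument of Guo et al. (2021), also used by Huang et al. (2026), with the powers of $\kappa$ balanced. For smaller $T$ than these two theorems allow, $\mathrm{Err}\le1$ gives the rates in the abstract.

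## 5. Lower Bound Analysis

We now show that neither rate can be improved. The lemmas are proved in Appendices C, D and E. The first two apply both to regular methods and to HomeAdam, for all $\beta_1,\beta_2$ and $T$.

**Lemma 5.1.** If $\eta\kappa>13$, then $\mathrm{Err}\ge c$.

**Lemma 5.2.** If $\eta\kappa\le13$, then
$$\mathrm{Err}^2\ge c\min\Big\{1,\ \frac1{\eta T}+\min\{\alpha\kappa,\eta\kappa^2\}\Big\}.$$

The instance behind Lemma 5.2 has one direction with multiplier of order $\kappa$. Position-dependent noise drives it steadily uphill, as in the ratchet of Büttiker (1987) and Landauer (1988). The height gained pays for an equally long descent in a steep direction with multiplier of order one.

### 5.1 Lower Bound for Adam-srf

A small $\alpha$ suppresses the ratchet. It also averages away oscillating gradients, so the method fails to respond to them.

**Lemma 5.3.** For a regular method with $1/T\le\eta\le13/\kappa$,
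$$\mathrm{Err}^2\ge c\min\Big\{1,\frac{\sqrt\kappa}{\alpha T}\Big\}.$$

**Theorem 5.4.** For every regular method and all $\eta,\beta_1,\beta_2,T$,
$$\mathrm{Err}\ge c\min\{1,\kappa^{3/8}T^{-1/4}\}.$$

*Proof.* By Lemmas 5.1 and 5.2 we may assume $1/T\le\eta\le13/\kappa$. If $\alpha\ge\eta\kappa$, Lemma 5.2 suffices, because
$$\frac1{\eta T}+\eta\kappa^2\ge\frac{2\kappa}{\sqrt T}.\tag{1}$$
Otherwise, Lemmas 5.2 and 5.3 give $\mathrm{Err}^2\ge c\min\{1,\max\{\alpha\kappa,\sqrt\kappa/(\alpha T)\}\}$. The maximum is at least the geometric mean of its two terms, which is $\kappa^{3/4}T^{-1/2}$. ∎

**Remark 5.5.** If $\alpha\ge1/\kappa$, then Lemmas 5.1 and 5.2 with (1) give $\mathrm{Err}\ge c\min\{1,\kappa^{1/2}T^{-1/4}\}$. So the exponent $3/8$ cannot be reached without a long momentum memory.

### 5.2 Lower Bound for HomeAdam

For HomeAdam, a long memory prevents convergence.

**Lemma 5.6.** Let $\eta\kappa\le13$ and $P=\lceil\max\{\kappa,64/(\eta\kappa)\}\rceil$. If $\alpha\le1/(18P)$, then HomeAdam has $\mathrm{Err}\ge c$ for all $\beta_2$ and $T$, already in dimension three.

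**Theorem 5.7.** For HomeAdam and all $\eta,\beta_1,\beta_2,T$,
$$\mathrm{Err}\ge c\min\{1,\kappa^{1/2}T^{-1/4}\}.$$

*Proof.* By Lemmas 5.1 and 5.6 we may assume $\eta\kappa\le13$ and $\alpha>1/(18P)\ge c\min\{1/\kappa,\eta\kappa\}$. Then $\min\{\alpha\kappa,\eta\kappa^2\}\ge c\min\{1,\eta\kappa^2\}$. Apply Lemma 5.2 and (1). ∎

**Remark 5.8.** At equal $\varepsilon$ and large $T$, the ratio of the optimally tuned errors of HomeAdam and Adam-srf is of order
$$\varepsilon^{3/8}(\tau+\varepsilon)^{-1/2}.$$
This confirms the ordering claimed by Huang et al. when $\tau\gg\varepsilon^{3/4}$ and reverses it when $\tau\ll\varepsilon^{3/4}$. Any gain comes from lowering the cap. Adam-srf with $\varepsilon$ replaced by $\tau+\varepsilon$ has the same cap as HomeAdam, and its error is smaller by a factor of order $\kappa^{1/8}$.

## 6. Conclusion

The factor $\kappa$ in the convergence bounds of Huang et al. can be reduced to $\kappa^{3/8}$ for Adam-srf and to $\kappa^{1/2}$ for HomeAdam, and no further. The gap arises because the switch lets the multiplier jump upward while the momentum is retained.

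These results concern constant parameters, no weight decay and unrestricted dimension. Our instances have dimension $O(\kappa)$ for HomeAdam and $O(\kappa+T)$ for Adam-srf. We do not determine the rates in fixed dimension.

## A. Convergence Analysis of Adam-srf

We first fix notation for all appendices. For a sequence $(a_t)$, put
$$\alpha_t=\frac{\alpha}{1-\beta^t},\qquad M_t[a]=\sum_{k=1}^t\beta^{t-k}a_k,\qquad \bar a_t=\alpha_tM_t[a].$$
Thus $\bar a_t$ is a weighted average with largest weight $\alpha_t$, and $\hat m_t=\bar g_t$. Since $1/\alpha_t=1+\beta+\dots+\beta^{t-1}$,
$$\alpha_t-\alpha=\beta^t\alpha_t\le\frac1t,\qquad \alpha_t(1-\alpha_{t+1})=\beta\alpha_{t+1}.\tag{2}$$
If $(\xi_t)$ are martingale differences with $\mathbb E\|\xi_t\|^2\le1$, then orthogonality and (2) give
$$\mathbb E\|\bar\xi_t\|^2\le\alpha_t,\qquad \beta^t\,\mathbb E\|\bar\xi_t\|\le\beta^t\sqrt{\alpha_t}\le t^{-1/2}.\tag{3}$$
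We write $\nabla_t=\nabla F(\theta_t)$ and $u_t=H_t\hat m_t$.

**Proof of Theorem 4.1.** The potential below is a discrete form of the energy of the Adam ODE (Barakat and Bianchi, 2021). Pairing $u_t$ with the next gradient follows the online-learning view of Cutkosky et al. (2023) and Ahn et al. (2024).

The parameters satisfy
$$\alpha=\eta\sqrt\kappa\le\tfrac12,\qquad \eta\kappa\le T^{-1/3}\le\tfrac12,\qquad \eta\kappa\alpha T=1.$$
Let $M_t=M_t[g]$, $D_t=\alpha_tH_t$ and $K_t=\langle M_t,D_tM_t\rangle$. Then $u_t=D_tM_t$, and
$$\|u_t\|^2\le\kappa\alpha_tK_t,\qquad \|M_t\|^2\le2K_t/\alpha_t.\tag{4}$$

*Step 1: the energy.* Since $\beta_2=\beta$, we have $\hat v_{t+1}\ge(1-\alpha_{t+1})\hat v_t$. Regularity gives $R(\hat v_{t+1})\le R(\hat v_t)/(1-\alpha_{t+1})$. By (2), $D_{t+1}\preceq D_t/\beta$. Substituting $M_{t+1}=\beta M_t+g_{t+1}$ gives
$$K_{t+1}\le\beta K_t+2\langle g_{t+1},u_t\rangle+2\kappa\alpha_t.$$
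Smoothness, expanded at $\theta_t$, gives
$$F(\theta_t)\le F(\theta_{t-1})-\eta\langle\nabla_t,u_t\rangle+\frac{\eta^2}2\|u_t\|^2.$$

Let $\Gamma_t=\mathbb E[F(\theta_{t-1})-\inf F+\frac\eta2K_t]$, so that $\Gamma_1\le2$. The two inner products cancel in expectation. By (4) and (2),
$$\begin{aligned}\Gamma_{t+1}&\le\Gamma_t-\frac\eta2(\alpha-\eta\kappa\alpha_t)\,\mathbb EK_t+\eta\kappa\alpha_t\\&\le\Big(1+\frac{\eta\kappa}t\Big)\Gamma_t-\frac{\eta\alpha}4\,\mathbb EK_t+\eta\kappa\Big(\alpha+\frac1t\Big).\end{aligned}$$
We have $\eta\kappa\sum_{t\le T}1/t\le T^{-1/3}(1+\ln T)\le C$. Dividing by $\prod_{k\le t}(1+\eta\kappa/k)\in[1,C]$ and summing yields
$$\alpha\sum_{t=1}^T\mathbb EK_t\le C/\eta.\tag{5}$$

*Step 2: the gradient.* Let $\Sigma=\sum_{t=1}^T\mathbb E\|\nabla_{t-1}\|^2$. By unbiasedness and summation by parts,
$$\Sigma=\sum_{t=1}^T\mathbb E\langle\nabla_{t-1},M_t-\beta M_{t-1}\rangle=\sum_{t=1}^T\mathbb E\langle\nabla_{t-1}-\beta\nabla_t,M_t\rangle+\beta\,\mathbb E\langle\nabla_T,M_T\rangle .$$
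The last term is at most $1/\alpha\le1/\eta$. By smoothness and (4),
$$\langle\nabla_{t-1}-\beta\nabla_t,M_t\rangle\le(\alpha\|\nabla_{t-1}\|+\eta\|u_t\|)\|M_t\|\le\tfrac12\|\nabla_{t-1}\|^2+(\alpha+\eta\sqrt{2\kappa})K_t .$$
Since $\eta\sqrt\kappa=\alpha$, (5) gives $\Sigma\le\Sigma/2+C/\eta$. Hence $\Sigma/T\le C\kappa^{3/4}T^{-1/2}$, and Jensen's inequality finishes the proof. ∎

## B. Convergence Analysis of HomeAdam

**Proof of Theorem 4.3.** Let $\xi_t=g_t-\nabla_{t-1}$, and define the lag $\ell_t$ by $\hat m_t-\nabla_{t-1}=\bar\xi_t+\ell_t$. Then $\ell_1=0$ and
$$\ell_{t+1}=(1-\alpha_{t+1})(\ell_t+\nabla_{t-1}-\nabla_t).$$
So $\|\ell_{t+1}\|\le\beta\|\ell_t\|+\eta\|u_t\|$. Since $\alpha=2\eta\kappa$, Young's convolution inequality gives
$$\sum_{t\le T}\|\ell_t\|^2\le\frac1{4\kappa^2}\sum_{t\le T}\|u_t\|^2.$$

Apply the identity $2\langle a,Hb\rangle=\langle a,Ha\rangle+\langle b,Hb\rangle-\langle a-b,H(a-b)\rangle$ in the smoothness inequality. With $\frac12I\preceq H_t\preceq\kappa I$ and $\eta\kappa\le\frac12$, we get
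$$F(\theta_t)-F(\theta_{t-1})\le-\frac\eta4\|\nabla_{t-1}\|^2-\frac\eta{4\kappa}\|u_t\|^2+\eta\kappa\big(\|\bar\xi_t\|^2+\|\ell_t\|^2\big).$$
After summing, the $u_t$ terms absorb the $\ell_t$ terms. By (2) and (3),
$$\frac\eta4\sum_{t=1}^T\mathbb E\|\nabla_{t-1}\|^2\le1+\eta\kappa(\alpha T+1+\ln T)\le5.$$
Thus $\mathrm{Err}^2\le20\kappa/\sqrt T$. ∎

## C. Lower Bounds Common to Both Algorithms

### C.1 Auxiliary Lemmas

An *oracle* for a function assigns a finitely supported distribution to each point that can be queried in $T$ steps. The distribution lies in the ball of radius $1/2$, and its mean is the gradient at that point.

**Lemma C.1.** Let $F$ satisfy Assumption 2.1 and $\|\nabla F\|\le1/4$. Every oracle for $F$ is realized by a problem in $\mathcal P$ whose objective is $F$ plus a constant.

*Proof.* Only finitely many points $p$ can be queried. Choose $r$ so that the balls of radius $r$ around them are disjoint. Let $z=(\xi_p)_p$, where $\xi_p$ is the oracle's output at $p$ minus $\nabla F(p)$, so that $\|\xi_p\|\le3/4$. Set
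$$f(\theta;z)=F(\theta)+\sum_p\langle\xi_p,\theta-p\rangle\big(1-\|\theta-p\|^2/r^2\big)_+^2 .$$
At distance $sr$ from $p$, with $s\le1$, the gradient of the $p$-th term is a symmetric matrix applied to $\xi_p$. Its eigenvalues are $(1-s^2)^2$ and $(1-s^2)(1-5s^2)$, both in $[-1,1]$. So $f$ is $C^1$ and $1$-Lipschitz, it has mean $F$, and $\nabla f(p;z)=\nabla F(p)+\xi_p$. Adding a constant makes it nonnegative. ∎

**Lemma C.2.** Let $\Phi$ be $\frac12$-smooth, with $\Phi(0)=0$ and $A\le\|\nabla\Phi\|\le1/4$ everywhere. Suppose that, under some oracle for $\Phi$, the event that $\Phi(\theta_t)\ge-1/2$ for all $t<T$ has probability at least $1/2$. Then $\mathrm{Err}\ge A/2$.

*Proof.* Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,(2s+2)_+\}$. Then $F=\psi\circ\Phi$ is $\frac58$-smooth, $F\ge-3/4$ and $\|\nabla F\|\le1/4$. Where $\Phi\ge-1/2$, we have $\nabla F=\nabla\Phi$ and we keep the given oracle. Elsewhere we return the exact gradient. The runs on $F$ and $\Phi$ agree on the stated event, and Lemma C.1 applies. ∎

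**Lemma C.3.** Suppose $\mathbb E\max_{t\le m}|X_t|\le B\sqrt m$ for all $m$, and fix $a>0$. With probability at least $3/4$, we have $|X_t|\le56B(at+1/a)$ for all $t\ge1$.

*Proof.* Splitting time into the ranges $2^{j-1}<t\le2^j$ gives
$$\mathbb E\sup_t\frac{|X_t|}{at+1/a}\le2B\sum_{j\ge0}\min\{a2^{j/2},(a2^{j/2})^{-1}\}\le14B.$$
Apply Markov's inequality. ∎

**Fixed multipliers.** If a coordinate always receives $\pm\sqrt v$, its second moment equals $v$ at all times, whatever $\beta_2$ is. We use two kinds of such coordinates.

- A *fast* coordinate receives $\pm\sqrt{v_*}$ and has multiplier $h\in[\kappa/2,\kappa]$. For a regular method, continuity gives $v_*\in(0,1/\kappa]$ with $h=R(v_*)\ge\kappa/2$. For Adam-srf and HomeAdam, take $v_*=1/\kappa$ and $h=1/(v_*+\varepsilon)$.
- A *slow* coordinate receives $\pm1/4$ and has multiplier $h_0\le16$.

For HomeAdam, both second moments are at least $\tau$. These coordinates therefore never send it home, and $h,h_0$ are their multipliers in the adaptive branch.

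### C.2 Proof of Lemma 5.1

Take $n$ fast coordinates, with $q=\sqrt{nv_*}\in[1/8,1/4]$, and let $x=n^{-1/2}\sum_i\theta^{(i)}$ be their normalized sum. Since $\eta h>2\pi$, the integer $k=\lfloor\eta h/2\pi\rfloor$ is positive. Put $\omega=2\pi k/(\eta hq)$, so that $q\omega\in[1/2,1]$.

The function $F=(q/\omega)\sin(\omega x)$ satisfies the hypotheses of Lemma C.1. With exact gradients, induction gives $x_t=-t\eta hq$ and $\cos(\omega x_t)=1$. Hence $\|\nabla F(\theta_t)\|=q$ for all $t$. ∎

### C.3 Proof of Lemma 5.2

*Step 1: the instance.* Define
$$U(\phi)=\frac{\phi}{72}+\frac{\sin\phi}9+\frac{\sin2\phi}{72},\qquad p(\phi)=\frac{(2+\sin\phi)(2+\cos\phi)}9,\qquad S(\phi)=2\phi+1-\cos\phi .$$
Then $|U'|,|U''|\le1/6$, $p\in[1/9,1]$ and $U\ge S/144-1$. Direct calculation gives
$$-U'S'+\tfrac12pS''=S'/72\ge1/72.\tag{6}$$

Take $2n$ fast coordinates with normalized sum $x$, and one slow coordinate $y$. Put
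$$\sigma^2=2nv_*,\qquad b=\eta h\le13,\qquad \gamma=\delta\min\{\alpha,b\},\qquad \phi=\frac{\sqrt\gamma\,x}{b\sigma},\qquad \Phi=b\sigma^2U(\phi)+Ay .$$
Here $\delta\le1/4$ is a small universal constant, and $\sigma,A\le1/8$ are chosen below. The function $\Phi$ is $\frac12$-smooth and satisfies $A\le\|\nabla\Phi\|\le1/4$.

The oracle draws $e\in\{0,\pm1\}$ with $\mathbb Ee=\sqrt\gamma\,U'(\phi)$ and $\mathbb Ee^2=p(\phi)$. This is possible because $\sqrt\gamma|U'|\le1/12<p$.

- If $e\ne0$, every fast coordinate receives $e\sqrt{v_*}$.
- If $e=0$, the two halves of the fast coordinates receive $\omega\sqrt{v_*}$ and $-\omega\sqrt{v_*}$, where $\omega$ is a fair sign.
- Independently, $y$ receives $\pm1/4$ with mean $A$.

This is an oracle for $\Phi$, and under it $\phi_t=\phi_{t-1}-\sqrt\gamma\,\bar e_t$.

*Step 2: the fast direction climbs.* Let $r_t=\sqrt\gamma\,\beta M_t[e]$ and $\tilde\phi_t=\phi_t-r_t$. By (2),
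$$r_t=\beta(r_{t-1}+\sqrt\gamma\,e_t),\qquad \tilde\phi_t=\tilde\phi_{t-1}-\sqrt\gamma\,e_t-\sqrt\gamma\,\beta^t\bar e_t .$$
Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps. Since $\gamma\le\alpha/4$,
$$\mathbb E_{t-1}r_t^2\le(1-\alpha)r_{t-1}^2+\gamma|r_{t-1}|+\gamma\le(1-\alpha/2)r_{t-1}^2+2\gamma .\tag{7}$$
In particular, $\mathbb Er_t^2\le4\gamma/\alpha\le1$. Define
$$J_t=S(\tilde\phi_{t-1}-\sqrt\gamma\,e_t)-S(\tilde\phi_{t-1})-\frac{r_t^2-r_{t-1}^2}{576}.$$
Taylor's formula with $|S''|,|S'''|\le1$, together with (6) and (7), gives
$$\begin{aligned}\mathbb E_{t-1}J_t&\ge\frac\gamma{72}-\gamma|r_{t-1}|-\frac{\gamma^{3/2}}6+\frac{\alpha r_{t-1}^2}{1152}-\frac\gamma{288}\\&\ge\gamma\Big(\frac1{96}-\frac{\sqrt\delta}6-288\delta\Big)\ge\frac\gamma{144}\end{aligned}$$
for small $\delta$.

As a function of $e_t\in[-1,1]$, the quantity $J_t$ is $C\sqrt\gamma(1+|r_{t-1}|)$-Lipschitz. So the martingale $Y_t=\sum_{k\le t}(J_k-\mathbb E_{k-1}J_k)$ has increments with second moment at most $C\gamma$. Summing the $J_k$, and using $|S'|\le3$ and $r^2/576-3|r|\ge-C$, we obtain
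$$S(\phi_t)\ge\frac{\gamma t}{144}-C-\sqrt\gamma\,X_t,\qquad X_t=\frac{|Y_t|}{\sqrt\gamma}+3\sum_{k\le t}\beta^k|\bar e_k| .$$
We have $\mathbb E|\bar e_k|\le\sqrt\gamma+\sqrt{\alpha_k}\le2\sqrt{\alpha_k}$. Doob's inequality and (3) then give $\mathbb E\max_{t\le m}X_t\le C\sqrt m$.

Apply Lemma C.3 with $a$ a small multiple of $\sqrt\gamma$. With probability at least $3/4$, we have $U(\phi_t)\ge c_1\gamma t-C_1$ for all $t$, where $c_1,C_1$ are universal and do not depend on $\sigma$.

Since $v_*\le1/\kappa_0$, we can choose $n$ so that $\sigma^2$ lies between $\min\{1/64,1/(52C_1)\}$ and half of that value. On the same event,
$$b\sigma^2U(\phi_t)\ge c_2\eta\kappa\gamma t-\tfrac14\quad\text{for all }t.\tag{8}$$

*Step 3: the slow direction descends.* Let $A+\xi_t$ be the stochastic gradient of $y$, and let $\Xi_t=\xi_1+\dots+\xi_t$. Then
$$y_t=-\eta h_0\Big(At+\sum_{k\le t}\bar\xi_k\Big),\qquad \sum_{k\le t}\bar\xi_k=\alpha M_t[\Xi]+\sum_{k\le t}\beta^k\bar\xi_k .$$
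Here $|\alpha M_t[\Xi]|\le\max_{k\le t}|\Xi_k|$. By Doob's inequality and (3), Lemma C.3 applies to $\sum_{k\le t}\bar\xi_k$ with $B=4$ and $a=A$. So, with probability at least $3/4$,
$$Ay_t\ge-C_2\eta(A^2t+1)\quad\text{for all }t.\tag{9}$$

For large $\kappa_0$ we have $C_2\eta\le13C_2/\kappa\le1/8$. Choose
$$A^2=\min\Big\{\frac1{64},\ \frac1{C_2}\Big(c_2\kappa\gamma+\frac1{8\eta T}\Big)\Big\}.$$
With probability at least $1/2$, both (8) and (9) hold, and then $\Phi(\theta_t)\ge-1/2$ for all $t<T$. Since $\kappa\gamma\asymp\min\{\alpha\kappa,\eta\kappa^2\}$, Lemma C.2 completes the proof. ∎

## D. Lower Bound Analysis of Adam-srf

We prescribe a trajectory and then interpolate an objective, in the manner of Cartis et al. (2010). We use the following case of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4).

**Fact D.1.** There is a universal $\delta\in(0,1/4]$ with the following property. Suppose finitely many points $p_i\in\mathbb R^2$, values $f_i\in\mathbb R$ and vectors $G_i\in\mathbb R^2$ satisfy, for all $i,j$,
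$$|f_i|,\|G_i\|\le\delta,\qquad\|G_i-G_j\|\le\delta\|p_i-p_j\|,\qquad|f_i-f_j-\langle G_j,p_i-p_j\rangle|\le\delta\|p_i-p_j\|^2 .$$
Then there is a $1$-smooth $\Psi:\mathbb R^2\to\mathbb R$ with $|\Psi|,\|\nabla\Psi\|\le1/4$ everywhere and $\nabla\Psi(p_i)=G_i$.

**Proof of Lemma 5.3.** The hypotheses imply $T\ge\kappa/13$.

*Step 1: a clock.* Let $q>0$ satisfy $q^2=\delta/(2\eta\kappa T)$. For large $\kappa_0$ we have $q\le\delta/2$. Take $n=\lceil q^2/v_*\rceil$ coordinates, each of which always receives $-q/\sqrt n$. Their normalized sum is $x_t=st$, where $s=\eta R(q^2/n)q\in[\eta\kappa q/2,\eta\kappa q]$. Thus
$$qsT\le\delta/2,\qquad s^2\asymp\eta\kappa/T .$$
Choose an even integer $N\in[1/(\delta s),3/(\delta s)]$. Then $c\sqrt T\le N\le CT/\sqrt\kappa$.

*Step 2: an oscillating slope.* For a small universal constant $\delta_1$, put
$$\alpha_*=\alpha+2/T,\qquad A=\delta_1\min\{1,\kappa^{1/4}(\alpha_*T)^{-1/2}\},\qquad k_0=\lceil NA\rceil .$$
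Then $NA\ge c\delta_1\min\{\sqrt T,\kappa^{1/4}\}$. For large $\kappa_0$, we therefore have $NA\ge1$ and $4k_0\le T/4$.

Let $\mu_t=0$ for $t\le\lceil T/2\rceil$. Afterwards, $\mu_t$ changes by $\pm2/(3N)$ per step. It rises for $k_0$ steps, falls for $2k_0$ steps, rises for $k_0$ steps, and repeats. Thus $|\mu_t|\le4A/3$, the number $3N\mu_t$ is an even integer, and
$$\frac1T\sum_{t\le T}|\mu_t|\ge cA .\tag{10}$$
Each period sums to zero, so every sum of consecutive $\mu_t$ has absolute value at most $CA^2N$. Abel summation and (2) give
$$|M_t[\mu]|\le CA^2N,\qquad|\bar\mu_t|\le C\alpha_*A^2N .\tag{11}$$

*Step 3: noise that cancels exactly.* Let $\chi=R(1/16)/16\le1$. By continuity, choose $\nu\in(0,1/4]$ with $\nu^2R(\nu^2)=\chi/N$. Monotonicity of $R$ gives $N\nu^2\le1/16$. Take a slow coordinate $y$ and $2N$ further coordinates $w_i$, and put
$$Z=y/4+\nu\sum_iw_i.$$

At step $t$, draw a sign $\omega$ with mean $\mu_t$. Then draw $(\omega_1,\dots,\omega_{2N})$ uniformly among the sign vectors with sum $N(3\mu_t-\omega)$. Such vectors exist, because this sum is an even integer in $[-2N,2N]$. By symmetry, $\mathbb E\omega_i=\mu_t$.

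Give $y$ the gradient $\omega/4$, and give $w_i$ the gradient $\nu\omega_i$. The full stochastic gradient has squared norm at most $3/16+q^2\le1/4$. All multipliers are constant, and $\chi\omega+(\chi/N)\sum_i\omega_i=3\chi\mu_t$. Hence $Z_t$ is deterministic:
$$Z_t-Z_{t-1}=-3\chi\eta\,\bar\mu_t .$$
We have $\alpha_*TA^2\le\delta_1^2\sqrt\kappa$. By (11), $|Z_t-Z_{t-1}|/s\le C\alpha_*TA^2/\kappa\le1$.

*Step 4: interpolation.* For $0\le t<T$, set $p_t=(st,Z_t)$, $G_t=(-q,\mu_{t+1})$ and
$$f_t=\sum_{k<t}\langle G_k,p_{k+1}-p_k\rangle=-qst-3\chi\eta\sum_{k=1}^t\mu_k\bar\mu_k .$$
For small $\delta_1$ we have $\|G_t\|\le\delta$. Also,
$$\|G_i-G_j\|\le\delta s|i-j|\le\delta\|p_i-p_j\|.$$
The remainder $f_i-f_j-\langle G_j,p_i-p_j\rangle$ is a sum of $|i-j|$ terms $\pm(\mu_{k+1}-\mu_{j+1})(Z_{k+1}-Z_k)$. Each has absolute value at most $\delta s^2|i-j|$, so the third condition of Fact D.1 holds.

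It remains to bound $f_t$. Write $M_k=M_k[\mu]$. The identity $2\mu_kM_k=M_k^2-\beta^2M_{k-1}^2+\mu_k^2$ gives
$$2\sum_{k\le t}\mu_k\bar\mu_k=\alpha_tM_t^2+\sum_{k<t}(\alpha_k-\beta^2\alpha_{k+1})M_k^2+\sum_{k\le t}\alpha_k\mu_k^2 .$$
Only indices $k>T/2$ contribute. For these, (2) gives $\alpha_k\le\alpha_*$ and
$$\alpha_k-\beta^2\alpha_{k+1}=\alpha_{k+1}(\alpha_k+\alpha\beta)\in[0,2\alpha_*^2].$$
Using (11), $\alpha_*T\ge2$ and $\eta N^2\le CT/\kappa$, we obtain
$$0\le\eta\sum_{k\le t}\mu_k\bar\mu_k\le C\eta\alpha_*^2TA^4N^2+C\eta\alpha_*TA^2\le C\delta_1^4+C\delta_1^2\eta\sqrt\kappa\le C\delta_1^2 .$$
So $|f_t|\le\delta$ for small $\delta_1$.

*Step 5: the objective.* Take $\Psi$ from Fact D.1 and set $F(\theta)=\Psi(x,Z)$. The linear map $\theta\mapsto(x,Z)$ has norm at most one, so $F$ satisfies the hypotheses of Lemma C.1.

Every point queried at step $t$ maps to $p_{t-1}$ and therefore determines $t$. The distribution prescribed there has mean $\nabla F$, so we have defined an oracle for $F$. Finally, $\|\nabla F(\theta_{t-1})\|\ge|\mu_t|/4$. By (10),
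$$\mathrm{Err}^2\ge cA^2\ge c\min\{1,\sqrt\kappa/(\alpha T)\}.\qquad∎$$

## E. Lower Bound Analysis of HomeAdam

**Proof of Lemma 5.6.**

*Step 1: the instance.* Use a fast coordinate $x$, a slow coordinate $y$, and a third coordinate $w$ that operates the switch. Put
$$\sigma=\kappa^{-1/2},\qquad \ell_0=10\eta\sigma P,\qquad \ell_1=\eta h\sigma P/2,\qquad A=10^{-5}.$$
For large $\kappa_0$ we have $\eta P\le14$. Call the intervals $[0,\ell_0)+j(\ell_0+\ell_1)$, $j\in\mathbb Z$, *home zones*. Call the intervals between them *away zones*.

Let $V(0)=0$, and let $V'=-\sigma$ on the home zones. On each away zone, $V'$ rises linearly to $\sigma$ over the first quarter, stays there, and falls linearly back over the last quarter. Then $V'$ has Lipschitz constant
$$8\sigma/\ell_1\le32/(\eta\kappa P)\le1/2.$$
Set $\Phi=V(x)+Ay$.

The oracle gives $x$ the gradient $\pm\sigma$ with mean $V'(x)$, and gives $y$ the gradient $\pm1/4$ with mean $A$. It gives $w$ a fair sign times $\sqrt{\tau+\iota(x)}$, where
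$$|\iota(x)|=\iota_0\,3^{2x/(\eta\sigma)},$$
and $\iota$ is negative on home zones and positive on away zones. Choose $\iota_0>0$ so that $|\iota|\le\tau/2$ on the reachable range $|x|\le\eta\kappa\sigma T$.

*Step 2: the trajectory.* Call step $t$ a *home step* if $x_{t-1}$ lies in a home zone, and an *away step* otherwise. We show by induction that, for every outcome and every $t\le T$:

- (a) the $x$-entry of $\hat m_t$ lies in $[-\sigma,-\sigma/2]$;
- (b) HomeAdam takes the SGD branch at step $t$ exactly when it is a home step.

Suppose both hold before step $t$. Each earlier home step increased $x$ by an amount in $[\eta\sigma/2,\eta\sigma]$. Each earlier away step increased it by an amount in $[\eta h\sigma/2,\eta h\sigma]$.

A home zone is entered with an overshoot of at most $\eta h\sigma\le\eta\sigma P$. Hence every completed run of home steps has length at least $8P$. No run of home steps is longer than $20P$, and no run of away steps is longer than $P$.

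Pair each run of away steps up to time $t$ with the $8P$ home steps just before it. Since $\beta^{9P}\ge1-9P\alpha\ge1/2$, these home steps carry at least four times as much weight in $\hat m_t$ as the run does. Away steps thus have total weight at most $1/5$. At home steps, the gradient of $x$ is exactly $-\sigma$. This proves (a).

The $w$-entry of $\hat v_t$, minus $\tau$, is a positive multiple of $\sum_{k\le t}\beta_2^{t-k}\iota(x_{k-1})$. Each earlier step increased $x$ by at least $\eta\sigma/2$, so
$$|\iota(x_{k-1})|\le3^{-(t-k)}|\iota(x_{t-1})|.$$
The sum therefore has the sign of $\iota(x_{t-1})$. The other two second moments are at least $\tau$, which proves (b).

*Step 3: the loss stays above $-1/2$.* Over one period, $V$ increases by
$$\sigma\ell_1/2-\sigma\ell_0\ge\eta P(1/8-10/\kappa)\ge\eta P/16 .$$
Within a period, $V$ falls below its starting value by at most
$$\sigma\ell_0+\sigma\ell_1/16\le14(10/\kappa+1/32)\le0.45.$$
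If $x_t$ lies in period number $j\ge0$, then $t<21P(j+1)$. Since $y$ moves by at most $4\eta$ per step,
$$\Phi(\theta_t)\ge\frac{j\eta P}{16}-0.45-84A\eta P(j+1)\ge-\frac12 .$$
This holds for every outcome, so Lemma C.2 gives $\mathrm{Err}\ge A/2$. ∎
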